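# A Sharp Proximity Condition for Spectral-Norm Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Awasthi and Sheffet [AS12], improving on Kumar and Kannan [KK10], showed that a target $k$-clustering can be recovered efficiently under two deterministic conditions: the centers are far apart (*center separation*), and each point is clearly closer to its own center than to any other (*proximity*). Both conditions are measured by a spectral norm of the whole dataset.

We find the exact form that the proximity condition should take. Let $\sigma_r^2$ be the largest directional variance of cluster $r$. Call a point $x$ of that cluster $\gamma$-good if $\|x-\mu_s\|^2-\|x-\mu_r\|^2\ge\gamma(\sigma_r^2+\sigma_s^2)$ for every other cluster $s$. Under center separation with constant $c$, the threshold for exact recovery is $\gamma=2+\Theta(1/c^2)$. Above it we recover the target in polynomial time, and below it the target need not be unique. For clusters of equal size and shape, the required distance from a point to a bisector is smaller by a factor of $k$ than in [AS12] and in the later work of Li et al. [LLL+20].

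If an $\epsilon$-fraction of the points are not $\gamma$-good and $\gamma\ge4$, we misclassify at most a $(1+O(1/\gamma))\epsilon$-fraction, with no additive term. All of this holds for arbitrary cluster sizes, under a center separation that is never stronger than that of [AS12] and is weaker by up to $\sqrt k$.

## 1 Introduction

Many guarantees for clustering are proved for samples from a particular family of distributions [Das99, VW04, AM05]. Kumar and Kannan [KK10] showed that several of them follow from one deterministic property of the sample. Awasthi and Sheffet [AS12] then split that property into two conditions and weakened both.

To state their result, let the rows $A_1,\dots,A_n\in\mathbb R^d$ of a matrix $A$ be the data. Let $T_1,\dots,T_k$ be an unknown target partition, with sizes $n_r$ and means $\mu_r$, and let $C$ be the matrix with $C_i=\mu_r$ for $i\in T_r$. Awasthi and Sheffet assume that, for a large constant $c$ and all $r\ne s$,
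$$\|\mu_r-\mu_s\|\ \ge\ c\Big(\tfrac1{\sqrt{n_r}}+\tfrac1{\sqrt{n_s}}\Big)\min\{\sqrt k\,\|A-C\|,\ \|A-C\|_F\}.\tag{1}$$
From (1) they recover all but an $O(1/c^2)$-fraction of each cluster.

Their proximity condition asks that a point of $T_r$, projected onto the line through $\mu_r$ and $\mu_s$, be closer to $\mu_r$ by
$$\mathrm{gap}_{rs}=(n_r^{-1/2}+n_s^{-1/2})\|A-C\|.$$
Suppose the minimum in (1) is attained by its first term. They recover the target exactly if all points satisfy the proximity condition. If an $\epsilon$-fraction violate it, they misclassify an $(\epsilon+O(c^{-4}))$-fraction.

This leaves room in three places. The quantity $\mathrm{gap}_{rs}$ charges each pair of clusters for the spread of all the others, and it does not shrink as the two centers move apart. The error bound does not tend to zero with $\epsilon$. Finally, (1) exceeds by a factor of $\sqrt k$ the separation now known to suffice for approximately clustering uniform mixtures [DKK+22, DKLP23]. We improve on all three.

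### 1.1 Our Contribution

**Our proximity condition.** Let $B_r$ be the submatrix of $A-C$ with rows in $T_r$, and let $\sigma_r^2=\|B_r\|^2/n_r$.

**Definition.** A point $i\in T_r$ is *$\gamma$-good* if for every $s\ne r$,
$$\|A_i-\mu_s\|^2-\|A_i-\mu_r\|^2\ \ge\ \gamma\,(\sigma_r^2+\sigma_s^2).$$
Otherwise it is *$\gamma$-bad*.

Equivalently, $A_i$ lies on its own side of the bisector of $\mu_r$ and $\mu_s$, at distance at least $\gamma(\sigma_r^2+\sigma_s^2)/(2\|\mu_r-\mu_s\|)$ from it. This bound does not involve $k$, the cluster sizes, or any third cluster.

**Our separation condition.** Let
$$\omega_{rs}=\min\{1,n_s/n_r\},\qquad k_r=\sum_s\omega_{rs}.$$
Thus $k_r$ counts the clusters at the scale of $T_r$, and $1\le k_r\le\min\{k,n/n_r\}$. For real $t\ge1$ let
$$\|M\|_{(t)}^2=\max\{\operatorname{tr}(MHM^T):\ 0\preceq H\preceq I,\ \operatorname{tr}H\le t\}.$$
For integer $t$ this is the sum of the $t$ largest squared singular values. Define
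$$\Lambda=\max\Big\{\sum_r\|B_r\|^2,\ \max_r\|B_r\|_{(k_r)}^2\Big\},\qquad \Delta_r=\sqrt{\Lambda/n_r}.$$
We assume that for all $r\neq s$,
$$\|\mu_r-\mu_s\|\ge c(\Delta_r+\Delta_s).\tag{2}$$
Since $\|M\|_{(t)}^2\le\min\{t\|M\|^2,\|M\|_F^2\}$, we have
$$\Lambda\le\min\{k\|A-C\|^2,\ \|A-C\|_F^2,\ n\sigma_{\max}^2\}.\tag{3}$$
So (1) implies (2) with the same $c$. When the clusters have a common covariance matrix, $\Lambda=\|A-C\|^2$ whatever their sizes, and the factor $\sqrt k$ disappears.

**Our results.** Under (2), we recover the target exactly if all points are $(2+300/c^2)$-good. No algorithm can do so under the assumption that all points are $(2+1/\lceil c^2\rceil)$-good. If $\epsilon n$ points are $\gamma$-bad and $\gamma\ge4$, we misclassify at most $(1+50/\gamma)\epsilon n$ points.

The table compares the known bounds, up to constants, for $k$ equal-size clusters with common covariance $\sigma^2I$ in dimension $d\ge k$. In each row, $\epsilon$ is the fraction of points violating that row's proximity condition.

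| | Distance between centers | Distance to the bisector | Fraction misclassified |
|---|---|---|---|
| [KK10] | $k^{3/2}\sigma$ | $k^{3/2}\sigma$ | $O(k^2\epsilon)$ |
| [AS12] | $k\sigma$ | $\sqrt k\,\sigma$ | $\epsilon+O(c^{-4})$; $0$ if $\epsilon=0$ |
| [LLL+20] | $\sqrt k\,\sigma$ | $\sqrt k\,\sigma$ | $0$; requires $\epsilon=0$ |
| [DKK+22, DKLP23] | $\sqrt k\,\sigma$ | not considered | a small constant |
| This paper | $\sqrt k\,\sigma$ | $\sigma/\sqrt k$ | $O(\epsilon)$ |

### 1.2 Notations and Preliminaries

We assume that $k\ge2$ is given, that the $\mu_r$ are distinct, and that $\Lambda>0$. (If $\Lambda=0$, the clusters are the classes of identical points.) Points are treated as column vectors, and $E_i=A_i-C_i$.

For $i\in T_r$ and a point $\nu$ at distance $\ell$ from $\mu_r$, let
$$\phi_i(\nu)=\|A_i-\nu\|^2-\|E_i\|^2,\qquad h_i(\nu)=|\langle E_i,\nu-\mu_r\rangle|/\ell,$$
with $h_i(\mu_r)=0$. Expanding the square gives
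$$|\phi_i(\nu)-\ell^2|\le2\ell\,h_i(\nu),\qquad\text{hence}\qquad \tfrac12\ell^2-2h_i(\nu)^2\le\phi_i(\nu)\le2\ell^2+h_i(\nu)^2.\tag{4}$$

**Basic facts.** The next two facts explain the two terms of $\Lambda$. They are proved in Appendix A. In both, $\nu_1,\dots,\nu_k$ are arbitrary points, not necessarily distinct.

**Fact 1.1.** $\sum_r\sum_{i\in T_r}h_i(\nu_r)^2\le\Lambda$. Also, $\|A-C\|^2\le\Lambda$.

**Fact 1.2.** For every $r$, $\ \sum_{i\in T_r}\max_s\,\omega_{rs}\,h_i(\nu_s)^2\le\Lambda$.

We use Fact 1.2 together with the identity $\omega_{rs}\max\{\Delta_r,\Delta_s\}^2=\Delta_r^2$.

**Pseudo-expectations.** Let $\mathcal E$ be a linear functional on polynomials of degree at most $D$. It *satisfies* a system of polynomial constraints if the following hold for every polynomial $p$ for which the argument has degree at most $D$:

- $\mathcal E[p^2]\ge0$;
- $\mathcal E[p^2f]\ge0$ for each constraint $f\ge0$;
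- $\mathcal E[pf]=0$ for each constraint $f=0$.

It is a *pseudo-expectation* if also $\mathcal E[1]=1$. Evaluation at a solution of the system is a pseudo-expectation, and pseudo-expectations form a convex set.

A variable $x$ is *Boolean* if $x^2=x$ is a constraint. If $y$ is a product of Boolean variables and their complements, then $\mathcal E[yp^2]=\mathcal E[(yp)^2]\ge0$. The same holds for any $y$ with $y^2=y$ modulo the Boolean constraints. We use this without further comment.

**Precision.** For constant $D$, optimizing over pseudo-expectations is a semidefinite program of polynomial size (see, e.g., [HL18, KSS18]). Our systems implicitly include a ball constraint, of polynomial bit length, that contains the intended solution.

As in [AS12], we treat eigendecompositions as exact. We also present the semidefinite programs as solved exactly. The ellipsoid method meets their constraints and optimum up to additive error $2^{-N}$ in time polynomial in $N$ and the input length. Our proofs combine polynomially many constraints with at most exponentially large coefficients. So, for polynomial $N$, this error perturbs the bounds on the centers by an exponentially small amount and leaves the stated misclassification bounds unchanged.

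### 1.3 Formal Description of the Algorithm and Our Theorems

For a $k$-tuple $S$ of centers, let $\mathrm{cost}(S)=\sum_i\min_{\nu\in S}\|A_i-\nu\|^2$. The algorithm receives $A$, $k$, $c$ and a parameter $\gamma\ge2$. The set $V$ and the systems $\mathcal K_s(v)$ and $\mathcal S$ are defined in Section 4, where we take $\eta=21/c^2$.

> **Part I: Find a rough clustering.**
>
> 1. For each $t=1,\dots,8k$, set all weights $w_i=1$ and repeat the following.
>    - Let $\lambda_1\ge\lambda_2\ge\cdots$ and $f_1,f_2,\dots$ be the eigenvalues and orthonormal eigenvectors of $G=\sum_iw_iA_iA_i^T$, with $\lambda_j=0$ for $j>d$.
>    - Let $\Pi$ project onto the top $\min\{t,d\}$ eigenvectors. Add $\Pi A_1,\dots,\Pi A_n$ to a list $L$.
>    - If $\lambda_t=0$, go to the next $t$. Otherwise put $H=\sum_{j\le t}f_jf_j^T/\lambda_j$, and multiply each $w_i$ by $1-A_i^THA_i/\max_{j:w_j>0}A_j^THA_j$.
> 2. Let $S$ consist of $k$ data points, as many of them distinct as possible. While replacing one center by a point of $L$ lowers the cost by more than $\mathrm{cost}(S)/(30nk)$, make such a swap.
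> 3. Assign each point to a nearest center of $S$, obtaining $Z_1,\dots,Z_k$.
>
> **Part II: Estimate the centers.** For each $s$, take the least $v\in V\cup\{0\}$ for which some degree-6 pseudo-expectation $\mathcal E$ satisfies $\mathcal K_s(v)$. Set $\hat\mu_s=\mathcal E[\theta_s]$.
>
> **Part III: Label the points.** Let $\zeta=\min\{1,4/\gamma\}$. Among degree-16 pseudo-expectations satisfying $\mathcal S$, find one that minimizes
> $$\sum_i\Big((\zeta-\mathcal E[g_i])_++\zeta\,(1-\mathcal E[g_i])\Big).$$
> Give each point $i$ a label $s$ that maximizes $\mathcal E[g_ix_{is}]$.

**Theorem 1.3 (Main Theorem).** Suppose (2) holds with $c\ge1000$. The algorithm runs in time polynomial in the input length and $c$. After renumbering its clusters, the following hold.

- **(a)** For every $r$, both $|T_r\setminus Z_r|$ and $|Z_r\setminus T_r|$ are at most $10n_r/c^2$.
- **(b)** For every $r$, $\|\hat\mu_r-\mu_r\|\le13\sigma_r/c$. The $k$-means cost of these centers is at most $(1+147/c^2)\|A-C\|_F^2$.
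- **(c)** If $\gamma\ge4$ and $\epsilon n$ points are $\gamma$-bad, Part III misclassifies at most $(1+50/\gamma)\epsilon n$ points.
- **(d)** If $\gamma\ge2+300/c^2$ and all points are $\gamma$-good, Part III returns exactly the target.

The algorithm is not given $\epsilon$, $\Lambda$, the sizes $n_r$, or the variances $\sigma_r^2$.

### 1.4 Organization and Proofs Overview

**Organization.** Section 2 discusses related work. Section 3 analyzes Part I. Section 4 analyzes Parts II and III and gives the lower bounds. Section 5 contains applications, and Section 6 an open problem.

**Proof outline for Section 3.** The list $L$ contains a point within $6\Delta_r$ of each $\mu_r$. Suppose local search stops with some means far from all of its centers. Then equally many centers are spare. By Fact 1.1, a spare center gains only $O(\Lambda)$ by fitting noise, whereas moving it next to a neglected mean gains a large multiple of $\Lambda$. The error terms scale with the number of neglected clusters and not with $k$, which is how we avoid the factor $\sqrt k$.

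**Proof outline for Section 4.** Under our proximity condition the target need not minimize the $k$-means cost (Proposition 4.7). We therefore search for a clustering whose points are good with respect to *its own* means and variances.

Compare such a clustering with the target. If their $s$-th clusters differ in $e$ points, their $s$-th means differ by about $\sqrt{e/n_s}$ standard deviations. A point that is good in both clusterings but labeled differently must have a large inner product with one of these differences of means. The variance bounds limit the number of such points. For $\gamma>2$ they allow fewer disagreements than we started with, so there are none. This argument uses only sums of squares, so it applies to a semidefinite relaxation as well.

## 2 Related Work

The closest work on exact recovery after [AS12] is that of Li, Li, Ling, Strohmer and Wei [LLL+20]. They show that the Peng–Wei relaxation of $k$-means is exact if all points of $T_r\cup T_s$ are on the correct side of the bisector, at distance more than
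$$\tfrac12\Big(\big(\tfrac1{n_r}+\tfrac1{n_s}\big)\sum_q\|B_q\|^2\Big)^{1/2}.$$
For equal sizes, they show that $\frac12\sqrt{k(\sigma_r^2+\sigma_s^2)}$ suffices for a different relaxation. The first term of $\Lambda$ is their parameter. We impose a distance of this order only between centers, and ask far less of individual points. Their theorem is not a special case of ours, since its constant is small and it does not need the second term of $\Lambda$. Other exactness conditions for relaxations of $k$-means appear in [ABC+15, IMPV15, DKW24]. All of these certify that the target is an optimal $k$-means solution, which can be false under our hypotheses.

Diakonikolas, Kane, Kongsgaard, Li and Tian [DKK+22] approximately cluster bounded-covariance mixtures at a separation governed by the largest variance and the smallest mixing weight. Diakonikolas, Kane, Lee and Pittas [DKLP23] obtain the local separation $\sqrt k(\sigma_r+\sigma_s)$ for nearly uniform mixtures, and show that local separation does not determine the clustering for general weights. Their bounded-covariance guarantees allow a constant fraction of errors. For sub-Gaussian mixtures, Lu and Zhou [LZ16] analyze how Lloyd's method improves a rough clustering.

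Several of our tools come from earlier work.

- Step 1 of Part I is a variant of the SIFT filter of [DKK+21]. We analyze it in terms of $\Lambda$.
- Step 2 is the local search of [AGK+04, KMN+02], and the pairing of swaps follows Gupta and Tangwongsan [GT08]. Cohen-Addad and Schwiegelshohn [CS17] studied the cost achieved by local search under spectral separation.
- The bound on the means in Lemma 4.2, and hence Part II, is the sum-of-squares argument for robust mean estimation [HL18, KSS18], with attention to the leading constant.
- Analyzing a convex objective by mixing in the true solution, as in Lemma 4.4, is an idea from list-decodable regression [KKK19, RY20].

## 3 Part I of the Algorithm

Throughout this section we assume (2) with $c\ge1000$.

**Theorem 3.1.** Part I runs in polynomial time. After renumbering, $|T_r\setminus Z_r|\le10n_r/c^2$ and $|Z_r\setminus T_r|\le10n_r/c^2$ for every $r$.

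The theorem follows from two lemmas.

**Lemma 3.2.** For every $r$ there is $o_r\in L$ with $\|o_r-\mu_r\|\le6\Delta_r$.

**Lemma 3.3.** When local search stops, every $\mu_r$ is within $100\Delta_r$ of a center of $S$.

**Proof of Lemma 3.2.** Consider the run with $t=\lceil8k_r\rceil\le9k_r$. In every iteration $\Pi/9$ is admissible in the definition of $\|\cdot\|_{(k_r)}$. Together with Fact 1.1 this gives
$$\|B_r\Pi\|_F^2\le9\Lambda,\qquad \sum_q\|B_q\Pi\|_F^2\le t\|A-C\|^2\le9k_r\Lambda.\tag{5}$$
Let $W_q$ be the current weight of $T_q$, and let $\bar\mu_q$ be its weighted mean (arbitrary if $W_q=0$). Note that $W_q\bar\mu_q\bar\mu_q^T\preceq G$.

Suppose $\lambda_t>9\Lambda$, so that $H\preceq\Pi/(9\Lambda)$. Since $H^{1/2}GH^{1/2}=\Pi$, we have $W_q\bar\mu_q^TH\bar\mu_q\le1$. The weighted mean minimizes the weighted sum of squared $H$-distances, so
$$\sum_{i\in T_q}w_iA_i^THA_i=W_q\bar\mu_q^TH\bar\mu_q+\sum_{i\in T_q}w_i(A_i-\bar\mu_q)^TH(A_i-\bar\mu_q)\le1+\frac{\|B_q\Pi\|_F^2}{9\Lambda}.$$
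Call the left side the *score* of $T_q$. In an update each cluster loses weight in proportion to its score, and the scores sum to $\operatorname{tr}(HG)=t\ge8k_r$.

By (5), the score of $T_r$ is at most $2$. At most $k_r$ clusters have size at least $n_r$, and by (5) their scores total at most $2k_r$. So the clusters smaller than $T_r$ have total score at least $6k_r$, and they lose at least $3k_r$ times as much weight as $T_r$ does. They contain at most $k_rn_r$ points. Hence $T_r$ loses at most $n_r/3$ in total during the iterations with $\lambda_t>9\Lambda$.

Each update zeroes a positive weight, so there is a first iteration with $\lambda_t\le9\Lambda$. At that iteration $W_r\ge2n_r/3$ and $W_r\|(I-\Pi)\bar\mu_r\|^2\le9\Lambda$. As the weights lie in $[0,1]$,
$$\|\bar\mu_r-\mu_r\|=\frac1{W_r}\Big\|\sum_{i\in T_r}w_iE_i\Big\|\le\sqrt{\Lambda/W_r}.$$
Therefore $\|(I-\Pi)\mu_r\|^2\le16\Lambda/W_r\le24\Delta_r^2$. By (5), some $i\in T_r$ has $\|\Pi E_i\|^2\le9\Delta_r^2$. For this $i$,
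$$\|\Pi A_i-\mu_r\|^2=\|\Pi E_i\|^2+\|(I-\Pi)\mu_r\|^2\le33\Delta_r^2.\qquad\blacksquare$$

**Proof of Lemma 3.3.** We regard the $k$ entries of $S$ as distinct centers even if some coincide. Let $\pi(q)$ be a center nearest to $\mu_q$, at distance $\rho_q$, and let $S(i)$ be a center nearest to $A_i$.

Call $q$ *served* if $\rho_q\le100\Delta_q$. Suppose the set $U$ of unserved clusters has size $N\ge1$, and put
$$X=\sum_{r\in U}n_r\rho_r^2\ \ge\ 10^4N\Lambda.$$
By (2), $\pi$ is injective on served clusters. So the set $F$ of centers that are not $\pi(q)$ for any served $q$ has size $N$. Let $Y=\{i:S(i)\in F\}$.

For $i\in T_q$ write
$$\ell_i=\|S(i)-\mu_q\|\ge\rho_q,\qquad a_i=h_i(\pi(q)),\qquad a_i'=h_i(S(i)).$$
Apply Fact 1.1 to the centers $\pi(q)$, and then once to each center in $F$. This gives
$$\sum_ia_i^2\le\Lambda,\qquad\sum_{i\in Y}a_i'^2\le N\Lambda.\tag{6}$$

*The swaps.* We choose $\nu(r)\in F$ for each $r\in U$ so that $\pi^{-1}(\nu(r))\subseteq\{r\}$ and no center is chosen more than twice. First pair each center of $F$ that has exactly one preimage with that preimage. Equally many centers of $F$ and clusters of $U$ remain. Each remaining center has either no preimage or at least two, all among the remaining clusters. So at least half of the remaining centers have no preimage, and using each of these at most twice completes the choice.

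Swap $r$ replaces $\nu(r)$ by $o_r$. To bound its effect, let
$$J_r=\{i\in T_r\setminus Y:\ a_i'\ge\ell_i/4\}.$$
Send the points of $T_r\setminus J_r$ to $o_r$. Send each other point that used $\nu(r)$ to $\pi(q)$, where $T_q$ is its cluster. Such a point has $q\ne r$, so $\pi(q)$ is still available. Leave all remaining points where they are.

For $i\in T_q$ put $\psi_i=\phi_i(\pi(q))-\phi_i(S(i))\ge0$. The changes in cost of the $N$ swaps sum to at most
$$\sum_{r\in U}\ \sum_{i\in T_r\setminus J_r}\big(\phi_i(o_r)-\phi_i(S(i))\big)\ +\ 2\sum_{i\in Y}\psi_i.\tag{7}$$

*The first sum.* If $i\in J_r$, then $S(i)=\pi(s)$ for some served $s$. By (2), $\ell_i\ge100\max\{\Delta_r,\Delta_s\}$, so $\omega_{rs}a_i'^2\ge625\Delta_r^2$. Fact 1.2 gives $|J_r|\le n_r/625\le n_r/2$.

For $i\in T_r\setminus J_r$, (4) gives $\phi_i(S(i))\ge\rho_r^2/2$ if $i\notin Y$, and $\phi_i(S(i))\ge\rho_r^2/2-2a_i'^2$ if $i\in Y$. It also gives $\sum_{i\in T_r\setminus J_r}\phi_i(o_r)\le72\Lambda+\Lambda$. By (6), the first sum in (7) is at most $75N\Lambda-X/4$.

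*The second sum.* Let $i\in T_q$. If $\ell_i\ge2\rho_q$, then (4) gives $\psi_i\le a_i^2+2a_i'^2$. In all cases, using $\ell_i^2-\rho_q^2\ge(\ell_i-\rho_q)^2$,
$$\psi_i\le\rho_q^2+2a_i\rho_q-\ell_i^2+2a_i'\ell_i\le2(a_i+a_i')\rho_q+a_i'^2.$$
Let $Y'$ be the set of $i\in Y$ with $\ell_i<2\rho_q$. If a served cluster $T_q$ meets $Y'$, then a center of $F$ lies within $200\Delta_q$ of $\mu_q$. By (2), each center does so for at most one $q$. So at most $N$ served clusters meet $Y'$, and the sum of $\rho_q^2$ over the points of $Y'$ is at most $X+10^4N\Lambda\le2X$. By (6) and Cauchy–Schwarz,
$$\sum_{i\in Y}\psi_i\le3N\Lambda+4\sqrt{2N\Lambda X}.$$

*Conclusion.* Since $N\Lambda\le10^{-4}X$, expression (7) is at most
$$-X/4+81N\Lambda+8\sqrt{2N\Lambda X}<-X/10.$$
So some swap lowers the cost by more than $X/(10k)$. On the other hand,
$$\mathrm{cost}(S)\le\|A-C\|_F^2+\sum_qn_q\rho_q^2\le n\Lambda+X+10^4k\Lambda\le3nX.$$
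Hence local search would not have stopped. $\blacksquare$

**Proof of Theorem 3.1.** Each run of step 1 makes at most $n$ updates. Let $d_{\min}$ and $d_{\max}$ be the smallest nonzero distance and the largest distance between data points. If there are at most $k$ distinct points, step 2 stops at once. Otherwise the cost starts at no more than $nd_{\max}^2$ and never falls below $d_{\min}^2/2$, so there are polynomially many swaps.

By Lemma 3.3 and (2), we can number the centers so that $\|\nu_r-\mu_r\|\le100\Delta_r$. Let $i\in T_r\cap Z_s$ with $s\ne r$, and put $\ell=\|\nu_s-\mu_r\|$. Then $\ell\ge0.9c(\Delta_r+\Delta_s)$, and in particular $\ell\ge4\|\nu_r-\mu_r\|$. From this last inequality, (4), and $\phi_i(\nu_s)\le\phi_i(\nu_r)$, we get
$$h_i(\nu_r)^2+2h_i(\nu_s)^2\ \ge\ \tfrac38\ell^2.\tag{8}$$
The right side is at least $0.3c^2\max\{\Delta_r,\Delta_s\}^2$.

Summing (8) over $Z_s\setminus T_s$ and using Fact 1.1 gives $0.3c^2\Delta_s^2\,|Z_s\setminus T_s|\le3\Lambda$. Multiplying (8) by $\omega_{rs}$, summing over $T_r\setminus Z_r$ and using Facts 1.1 and 1.2 gives $0.3c^2\Delta_r^2\,|T_r\setminus Z_r|\le3\Lambda$. These are the claimed bounds. $\blacksquare$

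## 4 Part II of the Algorithm

The analysis of Parts II and III does not use center separation. We assume only that $Z$ is *$\eta$-accurate* for a known $0<\eta\le1/100$, meaning that
$$|Z_s\,\triangle\,T_s|\le\eta\,m_s\quad\text{for all }s,\qquad\text{where }m_s=|Z_s|.$$
By Theorem 3.1, Part I provides this with $\eta=21/c^2$.

The variances are unknown, so we discretize them. Let $v_0=\eta d_{\min}^2/(4n\gamma)$. Let $V$ consist of the numbers $v_0(1+\eta)^j$, $j\ge0$, up to the first one that exceeds $2d_{\max}^2$. Its size is polynomial in the input length and $1/\eta$.

Put $\tau_s=\|B_s\|^2/m_s\le(1+\eta)\sigma_s^2$, and let $v_s^*$ be the least element of $V$ that is at least $\tau_s$. If $\sigma_s=0$, then $v_s^*=v_0$. If $\sigma_s>0$, then $T_s$ contains two distinct points, so $\|B_s\|^2\ge d_{\min}^2/2$. Therefore
$$v_0\le\eta\sigma_s^2\quad\text{and}\quad v_s^*\le(1+\eta)^2\sigma_s^2\qquad\text{whenever }\sigma_s>0.\tag{9}$$

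The system $\mathcal K_s(v)$ describes a set that is close to $Z_s$, has mean $\theta_s$, and has variance at most about $v$. It has Boolean variables $x_{1s},\dots,x_{ns}$, a vector variable $\theta_s$, a $d\times d$ matrix variable $Q_s$, and the constraints
$$\sum_{i\in Z_s}(1-x_{is})+\sum_{i\notin Z_s}x_{is}\le\eta m_s,\tag{K1}$$
$$\sum_ix_{is}(A_i-\theta_s)=0,\tag{K2}$$
$$\sum_ix_{is}(A_i-\theta_s)(A_i-\theta_s)^T+Q_sQ_s^T=m_svI.\tag{K3}$$
For $v\ge\tau_s$, it has a solution in which $x_{\cdot s}$ is the indicator of $T_s$ and $\theta_s=\mu_s$.

**Theorem 4.1.** For every $s$, $\ \|\hat\mu_s-\mu_s\|^2\le7\eta\sigma_s^2$.

The proof rests on a lemma that also drives Part III. It concerns the following polynomials, which depend on the target and appear only in the analysis. Let $\delta_s=\theta_s-\mu_s$, and let
$$(y_{is},\ \alpha_{is})=\begin{cases}\big(1-x_{is},\ -\langle E_i,\delta_s\rangle\big)&\text{if }i\in T_s,\\[2pt] \big(x_{is},\ \langle A_i-\theta_s,\delta_s\rangle\big)&\text{if }i\notin T_s.\end{cases}$$
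Thus $y_{is}$ indicates a disagreement with $T_s$ at point $i$. Put
$$e_s=\sum_iy_{is},\qquad q_s=\sum_iy_{is}\alpha_{is}^2,\qquad\kappa=1-2\eta.$$

**Lemma 4.2 (Main Lemma).** Let $\mathcal E$ be a degree-6 functional, not necessarily normalized, that satisfies $\mathcal K_s(v)$. Let $u>0$ satisfy $u\ge v+\tau_s$. Then
$$\mathcal E\|\delta_s\|^2\le3\eta u\,\mathcal E[1]\qquad\text{and}\qquad\mathcal E[q_s]\le\frac{u^2}{\kappa^2}\,\mathcal E[e_s].$$

**Proof.** We drop the index $s$. We have
$$\sum_{i\in T}x_i\ \ge\ |T\cap Z|-\sum_{i\in Z}(1-x_i)\ \ge\ \kappa m,\qquad e\ \le\ |T\triangle Z|+\eta m\ \le\ 2\eta m.$$
These follow from (K1) by adding nonnegative multiples of $1$, $x_i$ and $1-x_i$. So they hold under $\mathcal E$, also after multiplication by $\|\delta\|^2$.

By (K3), and because $m\tau\|\delta\|^2-\|B\delta\|^2$ is a sum of squares,
$$\mathcal E[q]\le\mathcal E\Big[\sum_ix_i\langle A_i-\theta,\delta\rangle^2+\sum_{i\in T}\langle E_i,\delta\rangle^2\Big]\le mu\,\mathcal E\|\delta\|^2.\tag{10}$$

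For $i\in T$ we have $\delta=E_i-(A_i-\theta)$. Using $\sum_{i\in T}E_i=0$ and (K2),
$$\sum_{i\in T}x_i\,\delta=-\sum_{i\in T}(1-x_i)E_i+\sum_{i\notin T}x_i(A_i-\theta).$$
The inner product of the right side with $\delta$ is $\sum_iy_i\alpha_i$. Since $\mathcal E[y_i(u/\kappa-\alpha_i)^2]\ge0$, we obtain
$$\kappa m\,\mathcal E\|\delta\|^2\le\mathcal E\sum_iy_i\alpha_i\le\frac u{2\kappa}\mathcal E[e]+\frac\kappa{2u}\mathcal E[q]\le\frac u{2\kappa}\mathcal E[e]+\frac{\kappa m}2\mathcal E\|\delta\|^2.$$
Hence $m\,\mathcal E\|\delta\|^2\le u\,\mathcal E[e]/\kappa^2$. The first claim follows from $e\le2\eta m$ and $2/\kappa^2\le3$. The second follows from (10). $\blacksquare$

**Proof of Theorem 4.1.** Nonnegativity on squares gives $\|\mathcal E[\theta_s]-\mu_s\|^2\le\mathcal E\|\delta_s\|^2$. If $\sigma_s>0$, the chosen $v$ is at most $v_s^*$. Lemma 4.2 with $u=2v_s^*$, together with (9), gives the bound $6\eta(1+\eta)^2\sigma_s^2\le7\eta\sigma_s^2$. If $\sigma_s=0$, then $v=\tau_s=0$, and we let $u\to0$. $\blacksquare$

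### 4.1 The Proximity Condition – Part III of the Algorithm

The system $\mathcal S$ joins the $k$ cluster systems. Besides the variables $x_{is},\theta_s,Q_s$, it has Boolean variables $z_{sv}$ for $v\in V$ and Boolean variables $g_i$. The variable $z_{sv}$ selects $v$ as the variance of cluster $s$, and $g_i$ declares point $i$ good. Let $\bar\gamma=\gamma/(1+\eta)^3$. In addition to the Boolean constraints on $x$, $z$ and $g$, we impose the following.

- **(S1)** $\sum_sx_{is}=1$ for all $i$, and $\sum_{v\in V}z_{sv}=1$ for all $s$.
- **(S2)** For all $s$ and $v\in V$, every constraint of $\mathcal K_s(v)$ multiplied by $z_{sv}$.
- **(S3)** For all $i$, all $r\ne s$ and all $v,v'\in V$,
$$g_i\,x_{is}\,z_{sv}\,z_{rv'}\Big(\|A_i-\theta_r\|^2-\|A_i-\theta_s\|^2-\bar\gamma(v+v')\Big)\ge0.$$

**Theorem 4.3.** Let $Z$ be $\eta$-accurate, and let $b$ be the number of $\gamma$-bad points.

1. If $b=0$ and $\gamma(1-7\eta)>2$, Part III returns the target.
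2. If $\gamma\ge4$, Part III misclassifies at most $50b/\gamma$ of the $\gamma$-good points.

We first check that the target solves $\mathcal S$. Every good $i\in T_r$ satisfies
$$\|A_i-\mu_s\|^2-\|A_i-\mu_r\|^2\ge\bar\gamma(v_r^*+v_s^*)\qquad\text{for all }s\ne r.\tag{11}$$
Indeed, if $\sigma_r+\sigma_s>0$, then (9) gives $v_r^*+v_s^*\le(1+\eta)^3(\sigma_r^2+\sigma_s^2)$. Otherwise the left side of (11) equals $\|\mu_r-\mu_s\|^2\ge d_{\min}^2\ge2\gamma v_0$. So the target gives a solution, with $z_{sv}=1$ exactly when $v=v_s^*$, and $g_i=1$ exactly when $i$ is good. Let $\mathcal E^*$ be evaluation at this solution.

Let $\mathcal E$ be the pseudo-expectation found in Part III, and put
$$P_i=\mathcal E[g_i]\in[0,1],\qquad u_{sv}=v+v_s^*>0,\qquad\beta=(\bar\gamma-3\eta)/2.$$
Since $\gamma\ge2$,
$$2\beta\kappa\ge\gamma(1-4.5\eta)(1-2\eta)\ge\gamma(1-7\eta).\tag{12}$$

We need two lemmas. The first says that $\mathcal E$ declares most points good. The second limits its ability to declare a good point good under a wrong label.

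**Lemma 4.4.** $\displaystyle\sum_{i\text{ good}}(\zeta-P_i)_++\zeta^2\sum_i(1-P_i)\le2\zeta^2b.$

**Lemma 4.5.** Let $i\in T_r$ be good, let $s\ne r$ and $v,v'\in V$, and put $\xi=x_{is}z_{sv}z_{rv'}$. Then
$$\beta^2(u_{sv}+u_{rv'})\,\mathcal E[g_i\xi]\ \le\ \mathcal E\Big[\xi\Big(\frac{\alpha_{is}^2}{u_{sv}}+\frac{\alpha_{ir}^2}{u_{rv'}}\Big)\Big].$$

**Proof of Lemma 4.4.** Replace $\mathcal E$ by the feasible $(1-\zeta)\mathcal E+\zeta\mathcal E^*$. The objective changes as follows.

- For good $i$, the term $(\zeta-P_i)_+$ drops to zero.
- For bad $i$, that term becomes $(\zeta-(1-\zeta)P_i)_+$. If $P_i\le\zeta$, the increase is $\zeta P_i\le\zeta^2$. If $P_i>\zeta$, the new value is at most $\zeta^2$.
- The sum $\zeta\sum_i(1-P_i)$ changes by $\zeta^2b-\zeta^2\sum_i(1-P_i)$.

By optimality the total change is nonnegative, which is the claim. $\blacksquare$

In the remaining proofs we apply the Main Lemma to functionals $f\mapsto\mathcal E[\chi f]$, where $\chi$ is a product of at most four Boolean variables, one of which is $z_{sv}$. Such a functional satisfies $\mathcal K_s(v)$ in degree 6. This follows from (S2), because modulo the Boolean constraints $\chi p^2=(\chi p)^2$ and $\chi p^2f=(\chi p)^2z_{sv}f$, and the degrees involved are at most 15.

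**Proof of Lemma 4.5.** Since $i\notin T_s$ and $i\in T_r$, we have the identities
$$\|A_i-\mu_s\|^2-\|A_i-\theta_s\|^2=2\alpha_{is}+\|\delta_s\|^2,\qquad\|A_i-\theta_r\|^2-\|A_i-\mu_r\|^2=2\alpha_{ir}+\|\delta_r\|^2.$$
Write $u=u_{sv}$ and $u'=u_{rv'}$. Multiply (11) by $g_i\xi$, add (S3), and apply $\mathcal E$:
$$\mathcal E\big[g_i\xi\,(2\alpha_{is}+2\alpha_{ir}+\|\delta_s\|^2+\|\delta_r\|^2)\big]\ge\bar\gamma(u+u')\,\mathcal E[g_i\xi].$$
Apply the first bound of Lemma 4.2 with $\chi=g_i\xi$, once to cluster $s$ and once to cluster $r$. This leaves
$$\mathcal E\big[g_i\xi\,(2\alpha_{is}+2\alpha_{ir})\big]\ge2\beta(u+u')\,\mathcal E[g_i\xi].$$
Now use $2\alpha_{is}\le\beta u+\alpha_{is}^2/(\beta u)$ and $2\alpha_{ir}\le\beta u'+\alpha_{ir}^2/(\beta u')$. In each, the two sides differ by a square. We get the claimed inequality with $g_i\xi$ in place of $\xi$ on the right. Dropping the factor $g_i$ there can only increase that side. $\blacksquare$

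**Proof of Theorem 4.3.** Let $\sum'$ range over all $r$, $i\in T_r$, $s\ne r$ and $v,v'\in V$, and let $\xi$ be as in Lemma 4.5. By (S1), $\sum_{s\ne r}x_{is}=y_{ir}$ for $i\in T_r$, and each cluster's $z$ variables sum to one. Hence, for any polynomials $f_{isv}$ of degree at most 4,
$${\sum}'\,\mathcal E\big[\xi\,(f_{isv}+f_{irv'})\big]=\sum_{s,v}\mathcal E\Big[z_{sv}\sum_iy_{is}f_{isv}\Big].\tag{13}$$
The second bound of Lemma 4.2, with $\chi=z_{sv}$, gives
$$\mathcal E[z_{sv}q_s]\le\kappa^{-2}u_{sv}^2\,\mathcal E[z_{sv}e_s].\tag{14}$$

*Claim 1.* As $b=0$, Lemma 4.4 gives $P_i=1$ for all $i$. Then $0\le\mathcal E[(1-g_i)\xi]\le\mathcal E[1-g_i]=0$, so $\mathcal E[g_i\xi]=\mathcal E[\xi]$. Let
$$\Psi=\sum_{s,v}u_{sv}\,\mathcal E[z_{sv}e_s],$$
a sum of nonnegative terms. Sum the inequalities of Lemma 4.5. Apply (13) with $f_{isv}=u_{sv}$ on the left and with $f_{isv}=\alpha_{is}^2/u_{sv}$ on the right. By (14),
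$$\beta^2\Psi\le\sum_{s,v}\mathcal E[z_{sv}q_s]/u_{sv}\le\Psi/\kappa^2.$$
By (12), $\beta\kappa>1$. So $\Psi=0$, and $\mathcal E[e_s]=0$ for all $s$. For $i\in T_r$ this gives $\mathcal E[g_ix_{is}]=0$ when $s\ne r$, and hence $\mathcal E[g_ix_{ir}]=P_i=1$. Every label is correct.

*Claim 2.* For good $i\in T_r$ let $M_i=\sum_{s\ne r}\mathcal E[g_ix_{is}]$, and let $M=\sum_{i\text{ good}}M_i$. Dividing Lemma 4.5 by $u_{sv}+u_{rv'}$ gives
$$\beta^2\,\mathcal E[g_i\xi]\le\mathcal E\big[\xi\,(\alpha_{is}^2/u_{sv}^2+\alpha_{ir}^2/u_{rv'}^2)\big].$$
Sum over good $i$, and add to the right side the corresponding nonnegative terms for bad $i$. By (13) and (14),
$$(\beta\kappa)^2M\le\sum_s\mathcal E[e_s]=2\sum_r\sum_{i\in T_r}\mathcal E[1-x_{ir}].$$
In the last sum, a bad point contributes at most $1$ and a good point at most $M_i+(1-P_i)$. Lemma 4.4 gives $\sum_i(1-P_i)\le2b$. Therefore $(\beta\kappa)^2M\le2M+6b$.

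By (12), $(\beta\kappa)^2\ge0.216\gamma^2$. Since $\gamma\ge4$, we have $2\le\gamma^2/8$. It follows that $M\le66b/\gamma^2$.

Suppose a good $i\in T_r$ is misclassified. Then $\mathcal E[g_ix_{ir}]\le M_i$, so $P_i\le2M_i$, and therefore $\zeta\le(\zeta-P_i)_++2M_i$. By Lemma 4.4 and $\zeta=4/\gamma$, the number of such points is at most
$$\frac{2\zeta^2b+2M}{\zeta}\le\frac{8b}\gamma+\frac{33b}\gamma\le\frac{50b}\gamma.\qquad\blacksquare$$

**Proof of Theorem 1.3.** Statement (a) is Theorem 3.1, and it makes $Z$ $\eta$-accurate with $\eta=21/c^2$. The programs in Parts II and III then have size polynomial in the input length and $c$.

Theorem 4.1 gives $\|\hat\mu_r-\mu_r\|^2\le147\sigma_r^2/c^2$. Assigning each $T_r$ to $\hat\mu_r$ costs $\|A-C\|_F^2+\sum_rn_r\|\hat\mu_r-\mu_r\|^2$, and $\sum_rn_r\sigma_r^2\le\|A-C\|_F^2$. This proves (b).

Statements (c) and (d) follow from Theorem 4.3, since $(2+300/c^2)(1-147/c^2)>2$ for $c\ge1000$. $\blacksquare$

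### 4.2 Tightness

Our first example shows that Theorem 1.3(d) has the right constant and the right order in its second term.

**Proposition 4.6.** Let $k\ge2$, $c\ge1$ and $m=\lceil c^2\rceil$. Some dataset has two different target $k$-clusterings, each satisfying (1) and (2), in each of which all points are $(2+1/m)$-good.

**Proof.** On the line, place $m$ points at $-1$, $m$ points at $+1$, and one point at $0$. Add $k-2$ clusters of $m$ identical points, very far from these and from each other.

Let $T_1$ consist of the points at $-1$ and $0$, and $T_2$ of the points at $+1$. Then
$$\mu_1=-\frac m{m+1},\qquad\Lambda=\|A-C\|_F^2=\frac m{m+1},\qquad\sigma_1^2=\frac m{(m+1)^2},\qquad\sigma_2=0.$$
Hence
$$\frac{|\mu_1-\mu_2|}{\Delta_1+\Delta_2}=\frac{2m+1}{\sqrt m+\sqrt{m+1}}\ge\sqrt m\ge c.$$
The smallest difference of squared distances occurs at the point $0$, where it equals
$$1-\frac{m^2}{(m+1)^2}=(2+1/m)\,\sigma_1^2.$$
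By symmetry, moving the point $0$ to $T_2$ gives a second target with the same properties. $\blacksquare$

The next example shows that any method that returns an optimal $k$-means solution needs $\gamma=\Omega(k)$, however large $c$ is. Below, $\mathbf e_j$ denotes a standard basis vector.

**Proposition 4.7.** For all $k\ge2$ and $c\ge1$, there is a target that satisfies (2), has only $(k/11)$-good points, and does not minimize the $k$-means cost.

**Proof.** Take an integer $m\ge10c^2k$ and let $t=k/(10m)$. Let $T_r$ consist of $m$ copies of $\mathbf e_r$ and one copy of $t\mathbf e_r$. Then $\mu_r=a\mathbf e_r$ with $a\ge20/21$. Also $\sigma_r^2\le1/m$ and $\Lambda\le k$, so (2) holds. Every difference of squared distances is at least $2ta\ge(k/11)(2/m)$, so all points are $(k/11)$-good.

The cost of the target is $k\frac m{m+1}(1-t)^2\ge k(1-0.7k/m)$. Now move all the points $t\mathbf e_r$ to the first cluster, and use the center $(1-k/m)\mathbf e_1$ for it. The cost becomes at most
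$$k^2/m+k\big((1-k/m)^2+t^2\big)\le k(1-0.89k/m).\qquad\blacksquare$$

Finally, the factor $\sqrt k$ in (1) cannot be reduced beyond a constant while $\|A-C\|$ remains the only measure of spread. This is why we introduced $\Lambda$.

**Proposition 4.8.** For every odd $k\ge5$, some dataset has two target $k$-clusterings, both with $\|\mu_r-\mu_s\|\ge\frac14\sqrt k\,\mathrm{gap}_{rs}$ for all $r\ne s$, such that no partition is $\frac1{100}$-accurate for both.

**Proof.** Let $k=2h+1$. A gadget consists of $h$ copies of each of $0,\mathbf e_1,\dots,\mathbf e_h$. It can be *split* into $h+1$ clusters of identical points. It can also be *merged* into $h$ clusters, by adding one copy of $0$ to the copies of each $\mathbf e_j$. Take two distant gadgets, split one and merge the other. The two choices give two targets.

In each target, $\|A-C\|^2=h/(h+1)$ and all clusters have at least $h$ points, so $\mathrm{gap}_{rs}\le2/\sqrt h$. Distinct centers are at distance at least $0.9\ge\frac14\sqrt k\cdot2/\sqrt h$. The $h$ copies of $0$ in one gadget form a cluster in one target and lie in $h$ different clusters in the other. So no partition is accurate for both. $\blacksquare$

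## 5 Applications

**The setting of Awasthi and Sheffet.** Their proximity results assume $\|\mu_r-\mu_s\|\ge c\sqrt k\,\mathrm{gap}_{rs}$. Note that $\mathrm{gap}_{rs}\ge\sigma_r+\sigma_s$. So a point of $T_r$ that meets their proximity condition has
$$\|A_i-\mu_s\|^2-\|A_i-\mu_r\|^2\ge\mathrm{gap}_{rs}\,\|\mu_r-\mu_s\|\ge c\sqrt k\,(\sigma_r^2+\sigma_s^2).$$
It is therefore $c\sqrt k$-good. Thus Theorem 1.3(d) weakens their proximity condition by a factor of $\Omega(c\sqrt k)$ on every such instance.

If an $\epsilon$-fraction of the points violate their condition, Theorem 1.3(c) gives error $\epsilon+50\epsilon/(c\sqrt k)$. This improves on $\epsilon+O(c^{-4})$ whenever $\epsilon=o(\sqrt k/c^3)$, and in particular for all $\epsilon$ when $c$ is constant and $k$ grows.

**Clusters of bounded variance.** By (3), $\Delta_r\le\sigma_{\max}\sqrt{n/n_r}$. This gives the following.

**Theorem 5.1.** All conclusions of Theorem 1.3 hold if $c\ge1000$ and, for all $r\ne s$,
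$$\|\mu_r-\mu_s\|\ge c\,\sigma_{\max}\big(\sqrt{n/n_r}+\sqrt{n/n_s}\big).$$

The separations in [DKK+22, DKLP23] depend on the smallest cluster in the dataset. Here each pair pays only for its own two sizes. For example, two clusters of linear size need only be $O(\sigma_{\max})$ apart, however many small clusters there are.

**Fully local conditions for equal sizes.** Awasthi and Sheffet asked what can be done under the separation $c\sqrt k(\sigma_r+\sigma_s)$. Parts II and III accept any accurate clustering, so we may replace Part I by the following result.

By [DKLP23, Theorem 1.1], there are constants $C_0,K$ and a polynomial-time algorithm with this guarantee. Consider a uniform mixture of $k$ distributions with means $\mu_r$ and covariances at most $\sigma_r^2I$, where the $\sigma_r$ are unknown and $\|\mu_r-\mu_s\|>C_0\sqrt k(\sigma_r+\sigma_s)$. From polynomially many samples, the algorithm returns with high probability $k$ sets whose means $\nu_r$ satisfy $\|\nu_r-\mu_r\|\le K\sigma_r$.

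**Theorem 5.2.** Suppose all clusters have the same size and $\|\mu_r-\mu_s\|>c\sqrt k(\sigma_r+\sigma_s)$ for all $r\ne s$, where $c\ge\max\{C_0,4K,1000\}$. Then a randomized polynomial-time algorithm achieves conclusions (b), (c) and (d) of Theorem 1.3 with high probability.

**Proof.** A uniformly random row of $A$ is a sample from such a mixture. Compute the $\nu_r$, and let $Z$ be their nearest-center partition of the data. For $s\ne r$ we have $\ell=\|\nu_s-\mu_r\|>c\sqrt k\,\sigma_r\ge4\|\nu_r-\mu_r\|$, so (8) holds for every $i\in T_r\cap Z_s$. The left side of (8) sums to at most $3n_r\sigma_r^2$ over $T_r$. Hence $|T_r\cap Z_s|\le8n_r/(c^2k)$, and $Z$ is $(21/c^2)$-accurate. Now apply Theorems 4.1 and 4.3. $\blacksquare$

Here exact recovery needs distance only $O((\sigma_r+\sigma_s)/(c\sqrt k))$ from the bisector. The local condition of [LLL+20] needs $\Omega(\sqrt k(\sigma_r+\sigma_s))$.

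## 6 An Open Problem

Part III solves a semidefinite program whose size is a polynomial of large degree, whereas [AS12] finishes with Lloyd steps. Can the threshold $\gamma=2+o(1)$ be reached from an $\eta$-accurate clustering in time $\tilde O(ndk)$? Proposition 4.7 shows that minimizing the $k$-means cost is not enough. A natural candidate is Lloyd's method with a bound on each cluster's variance enforced in the assignment step. The difficulty is that the $\sigma_r$ are unknown and can be determined by the very points whose labels are in doubt, as in Proposition 4.6.

## Appendix A: Some Basic Lemmas

**Proof of Fact 1.1.** Let $f_r$ be the unit vector in the direction of $\nu_r-\mu_r$, or $0$ if $\nu_r=\mu_r$. The sum equals $\sum_r\|B_rf_r\|^2\le\sum_r\|B_r\|^2\le\Lambda$. Taking all $f_r$ equal to a top right singular vector of $A-C$ gives $\|A-C\|^2\le\Lambda$. $\blacksquare$

**Proof of Fact 1.2.** Order the indices $s$ by nonincreasing $\omega_{rs}$. Apply Gram–Schmidt to the vectors $\nu_s-\mu_r$ in this order, obtaining vectors $f_s$. Set $f_s=0$ when $\nu_s-\mu_r$ lies in the span of its predecessors.

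The matrix $H=\sum_s\omega_{rs}f_sf_s^T$ satisfies $0\preceq H\preceq I$ and $\operatorname{tr}H\le k_r$. For $i\in T_r$ and every $s$,
$$\omega_{rs}\,h_i(\nu_s)^2\le\omega_{rs}\sum_{t\le s}\langle E_i,f_t\rangle^2\le E_i^THE_i.$$
Maximizing over $s$ and summing over $i\in T_r$ gives at most $\operatorname{tr}(B_rHB_r^T)\le\|B_r\|_{(k_r)}^2\le\Lambda$. $\blacksquare$
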